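# On the Number of Parity Examples that Simple Genetic Programming Can Fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines, up to an additive constant, how many random examples of the parity of $n$ variables two simple genetic programming (GP) algorithms can fit in unlimited time. The threshold is $\log_2 n+2\log_2\log_2 n$ for the (1+1) GP, which accepts neutral mutations, and $\log_2 n+\log_2\log_2 n$ for the (1+1) GP\*, which does not. Above its threshold, each algorithm is trapped forever with probability tending to 1, even at sizes that blind sampling fits in polynomial time. The first threshold comes from the appearance of a giant component in a random graph on the training examples. For the second, the limiting success probability is found exactly. For all substantially larger training sets, both algorithms are proved to end with the training error of the best of $n^{1+o(1)}$ random guesses.

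**Keywords:** Genetic programming · Theory · Runtime analysis · Neutrality

## 1 Introduction

Genetic programming (GP) evolves programs by comparing their outputs with those in a training set. A basic question about a GP system is therefore how many examples it can reproduce at all. The runtime analysis of GP began with problems in which fitness depends on the structure of the tree [4]. Mambrini and Oliveto [12] extended it to Boolean functions evaluated on training sets.

For parity with a fixed random training set of size $s$, Theorem 7 of [12] states that the (1+1) GP fits $s\le\ln n$ examples in time $O(n^2)$. Theorem 8 states that polynomial time does not suffice for $s=\omega(\log n)$. To our knowledge these bounds have not been improved (see the survey [10]). Later analyses of incomplete training sets concern conjunctions and disjunctions [3,9]. Recent bounds for Cartesian GP on Boolean functions use complete training sets [2]. The effect of neutral mutations on parity has also been studied experimentally [1].

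We ask what happens between the two bounds. A uniformly random parity fits $s$ examples with probability at least $2^{-s}$, so blind sampling handles $s=c\log n$ in polynomial time for every constant $c$. (Throughout, $\log$ is to base 2.) We show that the (1+1) GP fails for every $c>1$, however long it runs. Let

$$\kappa=\frac{1-\ln 2}{2},\qquad \mu=\kappa\, n s^2 2^{-s},$$

and let $\rho(\mu)$ be the largest root of $\rho=1-\exp(-\mu\rho)$, which is zero for $\mu\le1$. For every $s=s(n)$ we prove

$$\rho(\mu)^2-o(1)\le \Pr[\text{the (1+1) GP ever fits}]\le\rho(\mu)+o(1),$$

$$\Pr[\text{the (1+1) GP}^*\text{ ever fits}]=1-\exp(-\mu/s)+o(1).$$

Accepting neutral mutations is thus worth $\log\log n+O(1)$ examples.

The explanation is that a tree with one remaining error has about $\kappa s$ leaves. Neutral substitutions move this error from one example to another, along the edges of a random graph of mean degree $\mu$. The error can usually be removed only if it lies in the giant component.

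Describing improvements as successive records goes back to work on uncorrelated landscapes [8], and the percolation of neutral networks is an established idea in theoretical biology [6,13]. Those models assign fitness independently to genotypes. Here the outputs of different trees are linearly dependent, and most of our work goes into controlling this dependence over an infinite run.

Section 2 defines the algorithms and introduces our tools. Section 3 determines the final error for large training sets. Section 4 treats sizes close to $\log n$ and proves both thresholds. The Conclusions describe what remains open.

## 2 Preliminaries

We use the algorithms of [12] with $F=\{XOR\}$ and $L=\{X_1,\dots,X_n\}$. The shape of a tree does not affect its output, so we regard a tree as a multiset of $m$ leaves. Both algorithms start from the empty tree, which is worse than any other. In each iteration the HVL-Prime operator applies one of three mutations, chosen uniformly:

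- INS adds a leaf with a uniformly random variable.
- DEL removes a uniformly random leaf.
- SUB gives a uniformly random leaf a uniformly random variable.

The training set consists of $s$ rows of the truth table of $X_1\oplus\dots\oplus X_n$, drawn once, uniformly and with replacement. The *error* of a tree is the number of rows it gets wrong. The (1+1) GP, called RLS-GP in [3,9,10], accepts an offspring whose error is not larger than that of its parent. The (1+1) GP\* requires a smaller error. The *radius* is the largest error that would currently be accepted.

We run each mutation at rate 1 in continuous time, so time $t$ corresponds to about $3t$ iterations. "With high probability" (w.h.p.) means with probability $1-o(1)$ over the training set and the run. We write $b=\log n$ and $\lambda=n2^{-s}$.

**Vectors.** The columns $a_1,\dots,a_n\in\mathbb F_2^s$ of the training set are independent and uniform, and the target is $y=\sum_j a_j$. We identify leaves with their vectors, and vectors with sets of rows. The *residual* $r$ of a tree is $y$ plus the sum of its leaves, so the error is the Hamming weight $|r|$. For every $g$,

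$$|r+g|\le|r|\iff r\text{ contains at least half of }g.\tag{1}$$

In particular, adding $g\neq0$ can be accepted only if $g$ meets $r$ and $|g|\le2|r|$.

The *core* of an insertion is $c=r$, and the core of a substitution at leaf $a$ is $c=r+a$. In both cases, bringing in a variable with vector $z$ gives the residual $c+z$.

Let $B_k=\{z:|z|\le k\}$ and $P_k=2^{-s}|B_k|$. Comparing consecutive binomial coefficients gives

$$\frac{k}{s+1}\le\frac{P_{k-1}}{P_k}\le\frac{k}{s-k+1}.\tag{2}$$

We also use Hoeffding's bound $P_k\le\exp(-2(s/2-k)^2/s)$ for $k\le s/2$ [7]. Finally, if a sequence of events has total conditional probability, or integrated rate, at most $x$, then the usual Chernoff argument gives

$$\Pr[\text{at least }h\text{ of them occur}]\le(3x/h)^h.\tag{3}$$

**An independent target.** Unless stated otherwise, we replace $y$ by an independent uniform vector. In both models $(a_1,\dots,a_{n-1},y)$ is uniform, so they can be coupled to differ only in $a_n$. The two runs then agree until one of them accepts $X_n$. By symmetry, in either model $X_n$ is among the first $\sqrt n$ distinct variables accepted with probability at most $1/\sqrt n$. Hence statements about a run, or an initial part of it, that accepts fewer than $\sqrt n$ variables transfer with error $o(1)$.

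**Exposure.** A variable is *used* once it has occurred in an accepted tree, and *fresh* before that. Its first acceptance is a *discovery*. We write $e$ for the residual produced by a discovery. The set $A$ consists of $0$ and the vectors of the used variables. Any accepted mutation other than a discovery adds to $r$ a difference of two members of $A$.

The *history* records $y$, the accepted mutations, their times and the used vectors. The *exposure* of a vector $z$ at time $t$ is

$$w(z)=\frac1n\int_0^t\Big(I[\text{inserting }z\text{ is acceptable}]+\frac1m\sum_{\text{leaves }a}I[\text{replacing }a\text{ by }z\text{ is acceptable}]\Big)dt'.$$

Clearly $w\le2t/n$.

**Lemma 1.** *(a) Given the history, the fresh vectors are independent, and each equals $z$ with probability $\exp(-w(z))/Z$, where $Z$ is the normalising constant.*

*(b) Consider a period in which $Z\ge2^{s-1}$, and INS and SUB share a non-increasing radius. Let $S$ be a set that may vary with the history but has at most $h$ elements. The discoveries with a given core and with $e\in S$ have integrated rate at most $2\lambda h$.*

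*Proof.* Given all the vectors, the likelihood of a history depends on a fresh $a_j$ only through the probability $\exp(-w(a_j))$ that $X_j$ was never accepted. Bayes' rule gives (a).

Let $w_c$ be the exposure that the core $c$ has contributed during the period to each point of its current acceptance ball. The rate in (b) is at most $(n/Z)\,h\exp(-w_c)\,dw_c/dt$. Its integral is at most $2\lambda h$. □

In all our applications $o(n)$ variables are used, and $w=o(1)$ outside an $o(1)$ fraction of $\mathbb F_2^s$. Thus $Z=(1-o(1))2^s$. An acceptable residual $e$ is then discovered by insertion at rate

$$(1+o(1))\,2^{-s}\exp(-w(c+e)).\tag{4}$$

For substitution at a given leaf, the same formula holds with an extra factor $1/m$.

Let $k_1=\lfloor s/2-\sqrt s\ln b\rfloor$ and $\eta=b^{-40}$. In the next two lemmas we assume $s\ge b/2$.

**Lemma 2.** *There is a constant $K_0$ such that, for $K_0\le k\le k_1$ and $e$ uniform in $B_k$,*

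$$\Pr[|e+z|<k/2]\le\eta\ \text{ for all }z,\qquad \Pr[|e+z|\le k]\le\eta\ \text{ if }|z|\ge k/4.$$

*Proof.* Put $\alpha=k/s$, $\theta=\alpha/(1-\alpha)$ and $\beta=4\alpha(1-\alpha)\ge\theta$. By (2), $P_{k-i}/P_k\le\theta^i$. So the first probability is at most $\beta^{k/2}$, and $E[\theta^{(|e|-k)/2}]\le1+\sqrt\theta\le2$.

Given $|e|$, comparison with sampling with replacement [7] gives $E[\theta^{|z|/2-|e\cap z|}]\le\beta^{|z|/2}$. Markov's inequality applied to $\theta^{(|e+z|-k)/2}$ therefore bounds the second probability by $2\beta^{k/8}$.

Now $\beta\le4/\sqrt s$ for $k\le\sqrt s$, $\beta\le3/4$ for $k\le s/4$, and $\beta\le1-4\ln^2b/s$ for $k\le k_1$. In each of the three ranges, $2\beta^{k/8}\le\eta$ if $K_0$ and $n$ are large. □

**Lemma 3.** *W.h.p., within time $n^{o(1)}$ and $u=\lceil\ln^3b\rceil$ discoveries, either algorithm reaches a tree $T_0$ of error at most $k_1$ such that:*

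*(i) the sum of every nonempty selection from $y$ and the used vectors has weight at least $s/2-o(s)$;*

*(ii) adding one used vector, or two distinct ones, increases the error.*

*Proof.* W.h.p. no variable is proposed twice before time $n^{1/3}$. Until then we may treat each discovery as uniform in its ball, and as equally likely to be INS or SUB after the first leaf.

Let $p_i=(2^{u+1}b)^{-i-1}$. We claim that after $i\le u$ discoveries, every sum $x$ in (i) has $P_{|x|}\ge p_i$. For $i=0$ this fails with probability at most $p_0$. If it holds for $i$, then Hoeffding's bound gives (i), and by (2) the acceptance ball has density at least $p_i/3$. Each of the $2^{i+1}$ new sums then violates the claim with probability at most $3p_{i+1}/p_i$. The total failure probability is $O(u/b)$. Since $p_u=n^{-o(1)}$, these discoveries take time $n^{o(1)}$.

By (2), each discovery at least halves $P_{|r|}$ with constant probability. It is also an improving insertion with constant probability. The standard lower bound $P_{k_1}\ge\exp(-O(\ln^2b))$ shows that w.h.p. the error is at most $k_1$ after $u/2$ discoveries. W.h.p. two consecutive discoveries among the remaining ones are improving insertions. Let $T_0$ be the result of the first such pair.

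By Lemma 2, w.h.p. adding one or two older used vectors to either of the two new residuals increases its weight. In particular, no deletion is accepted between the two insertions. A change to $T_0$ that involves the last variable gives its parent, its grandparent, or its parent plus an older vector. All of these are worse than $T_0$, which proves (ii). □

## 3 Analysis for Large Training Sets

Theorem 1 shows that both algorithms stop improving once their error is roughly that of the best of $n$ random guesses.

**Theorem 1.** *There is a constant $C$ such that the following holds w.h.p. for both algorithms if $s\ge\log n+C\log\log n$. At most $\log^3n$ variables are ever used, and the final error $k_\infty$ is positive and satisfies*

$$\log^{-7}n\le nP_{k_\infty}\le\log^7n.$$

*Proof.* Take $C=K_0+8$, so that $nP_{K_0}\le b^{-7}$. By (2) and Hoeffding's bound,

$$P_k/P_{k-1}=O(b)\quad\text{if }k\ge1\text{ and }P_k\ge n^{-2}.\tag{5}$$

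We follow the run until $b^3$ variables are used. Regard trees as sets of variables, by reducing multiplicities modulo 2. Let $T_1,T_2,\dots$ be the trees produced by the discoveries after $T_0$. A *base* is a set that differs from some $T_i$ in at most one used variable, so there are $O(b^6)$ bases. With $k$ the current radius, we maintain two invariants:

- (I1) The residuals of distinct bases are at distance at least $k/2$.
- (I2) A set that differs from a base in at most one used variable is some $T_i$, or has error greater than $k$.

Both hold at $T_0$ by Lemma 3. By (I2), the current tree is always some $T_i$, and every core is the residual of a base.

*Discoveries are almost uniform.* Let $k_2$ be the least integer with $nP_{k_2}\ge b^8$. Up to time $nb^{-7}$ we have $w\le2b^{-7}$, and by (4) the radius w.h.p. falls to at most $k_2$ within this time. From then on, $w$ grows only on $O(b^6)$ balls of radius at most $k_2$.

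By Lemma 1(b), w.h.p. no discovery has $nP_{|e|}\le b^{-7}$. Hence $k\ge K_0$ throughout, and $P_k/P_{k_2}\ge b^{-19}$ by (5). The first bound of Lemma 2 now gives $k\ge k_2/2$.

For $k\le k_2$, (I1) and the second bound show that each other core has exposed, since the radius fell, at most $\eta|B_{k_2}|\le b^{-21}|B_k|$ points of the ball of a given core. So $w$ is constant up to $O(b^{-7})$ on all but an $O(b^{-15})$ fraction of that ball. Every discovery is therefore within total variation distance $O(b^{-7})$ of uniform on $B_k$.

*The invariants persist.* Suppose variable $j$ is discovered at the base $Q$, giving $T=Q+j$. The new bases are $T+l$ and $T_i+j$, where $l$ is an older variable or nothing. The sum of two distinct new bases is a sum of two distinct old bases; for instance, $(T+l)+(T_i+j)=Q+(T_i+l)$. The residuals of a new and an old base differ by $e$ plus a known vector.

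The sets newly covered by (I2) have the form $T+l+l'$, or $Q'+j$ with $Q'$ an old base. Apart from $T$, each has residual $e+z$, where $z$ is the sum of the residuals of two distinct old bases. By Lemma 2, an invariant fails with probability $O(b^{12}\eta+b^{-7})=o(b^{-3})$.

*The final error.* By (5), each discovery at least halves $P_{|r|}$ with probability $\Omega(1/b)$, and there is room for only $O(b)$ halvings. So w.h.p. the limit of $b^3$ variables is never reached, and $nP_{k_\infty}>b^{-7}$.

Conversely, a set of at most $b^3$ variables with $nP_{|r|-1}\ge b^5$ has no improving insertion with probability at most $\exp(-b^5/2)$. There are $\exp(O(b^4))$ sets of this size, and an improving insertion is proposed at rate $1/n$. Thus w.h.p. $nP_{k_\infty-1}<b^5$, and (5) completes the proof. □

Standard estimates of binomial tails give the following.

**Corollary 1.** *If $s=(c+o(1))\log n$ with $c>1$, then $k_\infty/s$ tends in probability to the number $x<1/2$ whose binary entropy is $1-1/c$. If $s=\omega(\log n)$, then w.h.p. $k_\infty=s/2-(1+o(1))\sqrt{(s\ln n)/2}$.*

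For example, about 11% of a training set of size $2\log n$ stays misclassified forever.

## 4 Analysis for Small Training Sets

If $\lambda>b^2$, then w.h.p. every vector occurs among the $a_j$. Every tree then has an insertion that fits the training set, whatever the target, and both algorithms succeed within $nb^2$ iterations w.h.p. If $\lambda<b^{-C}$, Theorem 1 applies. The theorems of this section hold in both cases, so in the lemmas and proofs we assume

$$b^{-C}\le\lambda\le b^2.$$

Then $s=(1+o(1))b$. Put $K=C+21$, so that $nP_K\ge b^{20}$. We write $\ell=\ln s$, and $\tilde O$ hides powers of $\ell$.

It is convenient to study first the *pruned GP*. This is the (1+1) GP, except that from $T_0$ onwards it rejects insertions that do not improve the error. Lemma 6 will remove this change.

### 4.1 Analysis of the Descent to Constant Error

Lemma 4 gives the size of the tree at error $K$. It also shows that the used vectors have the following sparsity property.

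> **(S)** The set $A$ is partitioned into *families* at mutual distance $\Omega(\ell^4)$, each containing the vectors of $\tilde O(1)$ used variables. The family of $0$ contains $\tilde O(1)$ leaves, and every other family contains at most one. For each row, only $\tilde O(1)$ families have two members that differ in that row.

**Lemma 4.** *For the pruned GP and the (1+1) GP\*, w.h.p. the error becomes exactly $K$ at a time $\sigma\le nb^{-19}$. At that time $m=(\kappa+o(1))s$, $|A|\le s\ell^2$, and (S) holds. Only $\tilde O(1)$ pairs in $A$ are at distance at most $2K$; none of these contains $0$ or is at distance at most 2. For the (1+1) GP\* there are no such pairs at all.*

*Proof.* The time bound follows from (4), since $w\le2b^{-19}$ until then.

Consider the ideal chain started at $T_0$, in which each step chooses uniformly among the acceptable pairs (INS, $e$) and (SUB, $e$), and a substitution chooses a uniform leaf. By (2), it reaches error at most $K$ in $O(s\ell)$ expected steps, and hence in at most $s\ell^2/2$ steps w.h.p.

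The run can be coupled to agree with this chain w.h.p., for three reasons:

- Each discovery is within total variation distance $O(b^{-19})$ of an ideal step.
- W.h.p. no used variable is proposed again before $\sigma$.
- No deletion is acceptable. By Lemma 2, w.h.p. every vector discovered at radius $k$ is at distance at least $k/2$ from the older members of $A$, including $0$. Lemma 2 then excludes deleting an older leaf after any step. Deleting the new leaf gives either a worse parent or a tree that was already unacceptable.

*Tree size.* For $j$ below the error of $T_0$, the first residual in $B_j$ is uniform on $B_j$, whatever happened earlier. So the errors $j\ge K$ are visited independently, with probabilities $\binom sj/|B_j|$. This probability is $1-O(1/s)$ for $j=K$, and tends to $1-x/(1-x)$ when $j/s\to x<1/2$. The error of $T_0$ is $s/2-o(s)$, so w.h.p. the number of improvements is

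$$s\int_0^{1/2}\Big(1-\frac{x}{1-x}\Big)dx+o(s)=(1-\ln2+o(1))s.$$

Each is independently an insertion with probability $1/2$. Hence $m=(\kappa+o(1))s$.

*Families.* Let $r_0,r_1,\dots$ be the successive residuals and $q=\lceil\ell^4\rceil$. Step $t$ creates a vector by adding $r_{t-1}+r_t$ to a parent vector, namely the replaced leaf or $0$. This makes $A$ a forest. Call step $t$ *late* if $|r_{t-1}|\le2q$, and let the families be the components formed by the late steps.

There are at most $2q$ late insertions. Each late substitution picks a given leaf with probability $O(1/s)$. By (3), w.h.p. every family has size $\tilde O(1)$.

Now condition on the history up to $T_0$, the weights $|r_t|$, the operations and the chosen leaves. The residuals $r_1,r_2,\dots$ are then independent and uniform among vectors of their weights. By (3), w.h.p. each row lies in $\tilde O(1)$ of those of weight at most $2q$. This gives the last part of (S).

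Take two members of different families. Their difference is a known vector $z$, made of roots of the forest and possibly $r_0$, plus a sum of distinct random residuals. By Lemma 3(i), $|z|\ge s/3$ unless the two members have the same root and $r_0$ does not occur. In that case, the earliest step on the path between them is not late, and it contributes an uncancelled residual of weight above $2q$.

Whenever the sum contains such a residual, the difference has weight at most $q$ with probability at most $|B_q|/\binom s{2q}=s^{-\omega(1)}$. Otherwise the random terms have total weight $\tilde O(1)$ and $|z|\ge s/3$. This proves (S).

Within a family, a difference is the sum of at least two and at most $\tilde O(1)$ residuals of weight at most $2q$. These are disjoint with probability $1-\tilde O(1/s)$, and then the difference has weight above $2K$. There are $\tilde O(s)$ pairs within families. Only $\tilde O(1)$ of them lie in the family of $0$, and for the (1+1) GP\* there are only $\tilde O(1)$ in total. Markov's inequality completes the proof. □

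### 4.2 Analysis for the (1+1) GP\*

With strict selection at most $K$ further mutations are accepted, and the last one decides the outcome.

**Theorem 2.** *For every $s=s(n)$, the (1+1) GP\* fits the training set with probability $1-\exp(-\kappa ns2^{-s})+o(1)$. The same holds if only $n\log^2n$ iterations are allowed.*

*Proof.* We show that after $\sigma$, distinct members of $A$ stay at distance at least $2|r|$. By (1), every accepted mutation is then a discovery. Each new vector joins the family of its parent, so (S) persists.

Suppose first that the radius $k$ satisfies $snP_k\ge\sqrt s$. After $\sigma$, a vector of weight above $2K$ is exposed only through $\tilde O(1)$ leaves. So its exposure remains $o(1)$ for time $O(\ell/P_k)$. By (4), w.h.p. the next discovery comes within time $\ell/P_k$. Discoveries with $e$ in a subset of $B_k$ of density $f$ therefore have integrated rate $O(\ell f)$. If instead $snP_k<\sqrt s$, this rate is $O(\sqrt s f)$ by Lemma 1(b).

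Taking $f=\tilde O(1/s)$ shows that w.h.p. every discovery at a positive radius has $e\ne0$, and its residual misses all sets $c+a'$ with $a'\in A$ and $|c+a'|\le3K$. Since $|c+a'|\ge|r|>|e|$, the new vector is at distance more than $2|e|$ from every $a'$, as required.

Success therefore requires reaching error 1. From there it occurs exactly when a fresh vector equals one of the $m+1$ cores. By Lemma 1(a), this has probability at most $1-\exp(-\kappa s\lambda)+o(1)$.

If $s\lambda<s^{-1/2}$, this bound is $o(1)$ and we are done. Otherwise $snP_1\ge\sqrt s$, so w.h.p. error 1 is reached by time $O(n\sqrt s\,\ell)$. At that time, $m-\tilde O(1)$ cores are distinct points of exposure $o(1)$, so the bound is attained up to $o(1)$. A successful mutation, if there is one, is proposed at rate at least $1/(nm)$. □

### 4.3 Analysis for the (1+1) GP

At error $k$, a tree has on the order of $snP_k$ neutral substitutions. Fix $\delta\in(0,1)$. Let $k^*$ be the largest $k$ with $snP_k<s^\delta$, or $0$ if there is none. Then $k^*<K$.

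Lemmas 5 and 6 show that the algorithm reaches error $k^*$. Lemma 7 shows that it fails if $k^*\ge2$. Theorem 3 finds the threshold within the case $k^*=1$.

**Lemma 5.** *W.h.p. the pruned GP reaches error exactly $k^*$ at some time $\tau$. Between $\sigma$ and $\tau$ it spends time at most $\ell/P_{k-1}$ at each error $k$, and all used vectors have weight above twice the current error. If $k^*\ge1$, then at time $\tau$:*

*(a) $m=(\kappa+o(1))s$, $|A|=\tilde O(s)$, and (S) holds;*

*(b) $w(z)=o(1)$ uniformly for $z\notin A$ with $|z|>2K$;*

*(c) only $\tilde O(1)$ pairs in $A$ are at distance at most $2k^*$, and their differences miss $r$. If $k^*\ge2$, no pair is at distance at most 2.*

*Proof.* A *move* is a discovery or an accepted mutation that changes the residual. A *repeat* is a move that is not a discovery. We follow the run from $\sigma$ until the error is at most $k^*$, stopping earlier if one of the following bounds fails.

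- (B1) Each leaf is changed by at most $\ell^3$ moves, and each row lies in at most $\ell^3$ of the successive residuals.
- (B2) At error $k$, each wait for a move is at most $\ell^2/P_k$, and the total time is at most $\ell/P_{k-1}$. There are at most $s\ell^2$ moves in all.
- (B3) All used vectors have weight above twice the error.

Each new vector joins the family of its parent. By (B1), property (S) persists.

*Rates.* Let $k$ be the current error. After $\sigma$, a vector $z\notin A$ with $|z|>2K$ is exposed only at leaves $a$ within distance $2K$ of it, and only while $r$ meets $a+z$. By (S), (B1) and (B2),

$$w(z)=o(1)+\tilde O\big(1/(nmP_k)\big)=o(1),$$

which is (b).

For all but $\tilde O(1)$ leaves $a$, the family of $a$ is not that of $0$, and its differences miss $r$. The ball of radius $k$ around $r+a$ then contains no member of $A$ except $a$. By (4), discoveries occur at rate $(1+o(1))P_k$, and improving ones at rate at least $(1-o(1))P_{k-1}$.

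By (B3) and (1), a repeat is a substitution within a family that has a difference meeting $r$. So repeats have total rate $\tilde O(1/(nm))$, and each move is a repeat with probability at most $s^{-\delta/2}$. A move is a discovery with a given residual with probability $O(s^{-k})$. If the leaf is also given, the probability is $O(s^{-k-1})$.

*The bounds hold.* These rates give (B2) w.h.p. By (3), discoveries contribute less than $\ell^3/2$ to every count in (B1).

A repeat at a given leaf requires $r$ to meet one of the $\tilde O(1)$ rows in which its family varies. A repeat whose residual contains a given row $v$ requires $r$ to contain $v$, or to meet a difference within a family that contains $v$. This again involves $\tilde O(1)$ rows. By (B1), there are $\tilde O(1)$ opportunities in either case, each taken with probability at most $s^{-\delta/2}$. By (3), with a large constant $h$, and a union bound, w.h.p. repeats contribute $O(1)$ to every count. So (B1) holds.

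Under (B3), every discovery has $|c|>|e|$. The new vector can therefore violate (B3) only if $|c|\le3K$ and $e$ meets $c$. Such a core belongs to an improving insertion or to a leaf in the family of $0$. The probability is $\tilde O(s^{-2})$ per move, so (B3) holds w.h.p. Part (a) follows.

*Close pairs.* Give a discovery one *defect* for each of the following:

- its core is at distance less than $k$ from $A$;
- each row of $e$ that lies in some $c+a'$ with $a'\in A$ and $|c+a'|\le3K$;
- each unit of $k-|e|$.

The first kind is possible only for substitutions at $\tilde O(1)$ leaves. So a move has one defect with probability $\tilde O(1/s)$, and two with probability $\tilde O(s^{-2})$. W.h.p. $\tilde O(1)$ discoveries have one defect and none has more.

A discovery without defects creates no pair at distance below $2k$. So there are always only $\tilde O(1)$ such pairs. An improving repeat needs $r$ to meet the difference of one of them. There are $\tilde O(1)$ opportunities for this, and w.h.p. none is taken.

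Every improvement is thus a discovery with $|e|=k-1$ and no other defect. The pairs it creates are at distance at least $2k-1$. W.h.p. its residual misses the differences of the older pairs at distance below $2k$, since the contrary has probability $\tilde O(s^{-2})$ per move. Finally, if $k\ge3$, a discovery with one defect creates only pairs at distance at least $\min(k,2k-2)\ge3$. This proves (c). □

**Lemma 6.** *The (1+1) GP can be coupled with the pruned GP on the same training set so that w.h.p. it reaches the tree of time $\tau$. The delay and the number of additional used variables are polylogarithmic in $n$.*

*Proof.* Suspend the pruned run whenever it rejects a neutral insertion, and let the (1+1) GP accept that insertion. If the next accepted mutation deletes the new leaf, resume the coupling.

Given the pruned history, neutral insertions of fresh variables at error $k$ occur at expected rate at most $2P_k$. The expected time at error $k$, up to the stopping times above, is $\tilde O(1/P_{k-1})$. By (2), w.h.p. there are $\tilde O(s)$ such insertions. W.h.p. used variables contribute none: they are not proposed before $\sigma$, and they are too heavy afterwards.

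Before $\sigma$, Lemma 2 bounds by $2m\eta P_k$ the rate of those insertions after which another leaf could be deleted. After $\sigma$, the weight bound of Lemma 5 excludes this. So w.h.p. it never occurs.

By Chernoff bounds, w.h.p. no ball of radius $k_1$ contains more than $2nP_{k_1}$ of the $a_j$. Insertions and substitutions are then accepted at rate at most $4P_{k_1}=s^{-\omega(1)}$, while the new leaf is deleted at rate at least $1/s$. So w.h.p. every suspension ends as required, and their total length is $\tilde O(s^2)$. □

From now on we use the pruned run up to $\tau$, and the rule of the (1+1) GP afterwards.

**Lemma 7.** *If $\delta$ is a sufficiently small constant and $k^*\ge2$, then w.h.p. the error never falls below $k^*-1$.*

*Proof.* Put $k=k^*$. We write $x\lesssim x'$ for $x\le s^{O(\delta)}x'$, where the implied constant does not depend on $\delta$.

Let $D$ be the set of nonzero differences of weight at most $2k$ between members of $A$. Say that $g\in D$ *applies* to $r$ if $|r+g|\le k$. Let $R$ be the smallest set that contains the residuals discovered at or after $\tau$ and is closed under adding differences that apply. Members of $R$ that were not discovered are *extra*. While the error is $k$, the residual lies in $R$, and every core is $r+a$ with $r\in R$ and $a\in A$. Insertions have $a=0$.

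Let $\Gamma$ be the graph on the rows in which every member of $R\cup D$ forms a clique. Distances between rows are measured in $\Gamma$, just before the discovery under consideration. We define four notions along the run.

- The *dirty* rows are those in members of $D$ at time $\tau$, together with the rows of $r\cup e$ for every accident so far.
- A pair $(r,a)$ is *ordinary* if $|a|>4K$, no other member of $A$ is within Hamming distance 2 of $a$, $r$ is at distance above 20 from the dirty rows, and $r$ misses $Y(a)$. Here $Y(a)$ is the union of the differences $a+a'$ of weight at most $4k$.
- An *accident* is a discovery through an ordinary pair in which a row of $e$ is within distance 5 of $r$ or of another row of $e$.
- A discovery has one *defect* if its pair is not ordinary. It has one for each row of $e$ within distance 20 of $r$, $Y(a)$ or a dirty row. It also has one for each pair of rows of $e$ within distance 20, and one for each unit of $k-|e|$.

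We follow the run until a discovery has $|e|<k$ or two defects. We also stop if any of the counting bounds in this proof fails. The basic ones are:

- (C1) There are at most $s\ell^2$ discoveries, and $|R|\le2s\ell^2$.
- (C2) Each row lies in at most $s^{2\delta}$ discovered residuals, and in at most $s^{3\delta}$ members of $R$.

*Step 1: the effect of a discovery.* We show that a discovery with $|e|=k$ and at most one defect preserves the following properties, which hold at $\tau$ by Lemma 5(c).

- (J1) All members of $R$ have weight $k$. The rows of extra members are within distance 1 of dirty rows.
- (J2) Members of $D$ of weight below $2k$ consist of dirty rows. None has weight 1, and those of weight 2 are disjoint.
- (J3) If $k=2$, a pair of rows that is not in $R$ but lies in two members of $D$ is within distance 1 of a dirty row.

The new differences are $x+e$, where $x=r+a+a'$. Only those with $|a+a'|\le4k$ can enter $D$. If $(r,a)$ is not ordinary, then $e$ misses $x$, so $x+e\in D$ requires $x\in R$. If $(r,a)$ is ordinary and $a'\ne a$, then $|x|\ge k+3$ and $|e\cap x|\le1$, so $x+e\notin D$. Thus every new member of $D$ is $x+e$ with $x\in R$, and $x=r$ if the pair is ordinary. There are three cases.

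(i) *There is no accident.* The rows of $e$ are at distance above 5 from each other and from every such $x$. Old members of $R$ are cliques, so $x$ is the only one to which $x+e$ applies. An old difference $g$ shares at most one row with $e$, so it applies to $e$ only if $|g|=2$. By (J2) there is at most one such $g$, and no other difference applies to $e+g$. So $R$ gains $e$ and possibly $e+g$.

For (J3), a pair newly contained in two differences, other than a member of $R$, lies in $x+e$ and $x'+e$ with $x$ and $x'$ overlapping. Then $x+x'\in D$ has weight 2 and is dirty.

In the other two cases there is an accident, so $r\cup e$ is at distance above 15 from the old dirty rows. By (J1) and (J2), there are no extra members nearby, and an old difference applies to a nearby $k$-set only if it contains that set.

(ii) *Two rows of $e$ are close.* The only old members inside $r+e$ are $r$ and possibly $e$. An old difference $g$ can contain $e$ only if $k=2$. If $e$ is new to $R$, then (J3) shows that $g$ is unique and that $e+g$ lies in no other difference. So at most one extra member appears.

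(iii) *One row of $e$ is close to $r$, or lies in $r$.* Call the other $k-1\ge1$ rows of $e$ remote. They are at distance above 20 from $r$ and from all other rows of $e$. Suppose $g=r+e$ applies to an old member $r'$. As $r'$ is a clique, $r'\cap g$ either avoids the remote rows or is a single remote row. In both cases it is exactly half of $g$, and $r'+g$ has two rows at distance above 5. No old difference applies to $r'+g$, so the closure stops there. Since $r'$ meets $r\cup e$, at most $O(s^{2\delta})$ extra members appear.

In cases (ii) and (iii), $r\cup e$ becomes dirty, so (J1)–(J3) hold. Each row is affected by the extra members of at most one accident. A row lies in an extra member $e+g$ from case (i) only if $e$ contains that row or its unique partner in $g$. So the first bound in (C2) implies the second.

*Step 2: counting.* We have $\lambda s^{k+1}=O(s^\delta)$. By Lemma 1(b), the discoveries through one core with $e$ in a subset of $B_k$ of density $f$ have integrated rate $O(s^{\delta-1}f)$. There are $\tilde O(s^2)$ cores. By (3), each instance of the following holds with probability $1-s^{-\omega(1)}$:

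> (∗) Only $\lesssim1$ discoveries go through a given class of $\lesssim s$ cores, and only $\lesssim1$ have $e$ in a given set of density $\lesssim1/s$.

The class and the set may depend on the history. For density $O(1/s)$ the bound is $s^{2\delta}$, which proves (C2).

We claim that for $j\le4K$, every Hamming ball of radius $j$ contains $\lesssim1$ members of $A$. This holds at $\tau$ by (S). We use induction on $j$, negative radii being trivial. Suppose a new vector $c+e$ lies within distance $j$ of the centre $z$.

Either $e$ meets the set $c+z$, which has bounded size, or $|c+z|\le j-k$. In the second case, writing $c=r+a$, either $r$ meets the bounded set $a+z$, or $|a+z|\le j-2k$. By (C2) and induction, there are $\lesssim s$ such cores. So (∗) proves the claim for $z$. A union bound covers the $s^{O(1)}$ relevant centres, each counted from the time it first lies within distance $4K$ of $A$.

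In particular, each discovery adds $\lesssim1$ members to $D$. If a row $v$ lies in a new member $x+e$, then either $v\in e$, or the core is one of the $\lesssim s$ vectors $x+a'$ with $v\in x\in R$. By (∗), $\Gamma$ has maximum degree $\lesssim1$.

The residuals that cause accidents therefore have density $\lesssim1/s$. So there are $\lesssim1$ accidents, dirty rows, extra members, and pairs in $A$ at distance at most 2. It follows that only $\lesssim s$ pairs $(r,a)$ are not ordinary. The residuals that cause one defect have density $\lesssim1/s$, and those that cause two have density $\lesssim s^{-2}$. Hence discoveries with two defects have integrated rate $\lesssim1/s$. For small $\delta$, w.h.p. none occurs.

*Step 3: leaving error $k$.* Let $(r,a)$ be ordinary, with core $c$. Let $e$ have weight $k-1$ and cause no other defect. Then $c+e\notin A$ and $|c+e|>2K$.

Suppose $c+e$ is within distance $k$ of a core $r'+a'$. Then $|a+a'|\le4k$, so the sets $e$, $r$ and $a+a'$ are disjoint, and their total weight is at most $2k$. This forces $a'=a$, then $r'\subseteq r\cup e$, and finally $r'=r$.

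So only $c$ has exposed $c+e$ since $\tau$. By Lemma 5(b), the exposure of $c+e$ is within $o(1)$ of the minimum over the ball of $c$. Such $e$ make up almost all sets of weight $k-1$. A discovery through an ordinary pair therefore improves the error with probability at least $(1-o(1))k/s\ge1/s$. W.h.p. at most $s\ell$ such discoveries precede an improvement, and with Step 2 this proves (C1).

If no discovery improves, the error stays at $k$ by (J1). Otherwise the improving discovery has $|e|=k-1$ and no other defect. Its new differences have weight at least $2k-1$, and by (J2) the residual $e$ misses all old differences of smaller weight. By (1), no deletion or used variable can change the residual again. The expected number of fresh vectors within distance $k-1$ of some $e+a$, $a\in A$, is at most $2\lambda|A||B_{k-1}|\lesssim1/s$. So w.h.p. the residual remains $e$ forever. □

We need three standard facts.

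- A Poisson branching process of mean $\mu$ survives with probability $\rho(\mu)$.
- For fixed $\mu'>1$, the random graph on $N$ vertices with edge probability $\mu'/N$ w.h.p. has a component with $(\rho(\mu')+o(1))N$ vertices [5] and diameter $O(\log N)$ [14].
- A reversible chain is recurrent if its starting state is separated from infinity by infinitely many disjoint edge cutsets of bounded total conductance. This is the Nash-Williams criterion [11].

**Theorem 3.** *For every $s=s(n)$, the probability that the (1+1) GP ever fits the training set lies between $\rho(\mu)^2-o(1)$ and $\rho(\mu)+o(1)$, where $\mu=\kappa ns^22^{-s}$. If $s\le\log n+(2-\varepsilon)\log\log n$ for a constant $\varepsilon>0$, then w.h.p. it does so within $n\log^2n$ iterations.*

*Proof.* If $k^*=0$, then $\mu\to\infty$, and by Lemmas 5 and 6 the training set is fitted in time $O(n+\ell2^s)$ w.h.p. Choosing $\delta<\varepsilon$ gives the second statement. If $k^*\ge2$, then $\mu\to0$ and Lemma 7 applies.

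So let $k^*=1$, and let $\{v_0\}$ be the residual at $\tau$. By passing to subsequences, we may assume that $\mu\to\mu_0\in[0,\infty]$.

*Lower bound.* We may assume $\mu_0>1$. Fix $1<\mu'<\mu_0$. Discard the $\tilde O(1)$ leaves that lie in the family of $0$ or within distance 2 of another member of $A$. The balls of radius 2 around the remaining $(\kappa+o(1))s$ leaves are disjoint. By Lemma 5(b), all their points except the centres have exposure $o(1)$.

Form a graph on the $s+1$ elements of $B_1$. Join $x$ and $x'$ by an edge labelled $a$ if $a$ is a remaining leaf and some fresh vector equals $a+x+x'$. Substituting this variable for $a$ changes the residual from $x$ to $x'$.

Keep a Poisson number of fresh variables, with mean a suitable constant fraction of $n$, and thin them so that all these points have equal intensity. By Lemma 1(a), the counts at different points are independent. So w.h.p. the graph contains a random graph with edge probability $\mu'/(s+1)$ and independent uniform labels.

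With probability $\rho(\mu')^2-o(1)$, a shortest path from $\{v_0\}$ to $0$ exists and has length $O(\ell)$. Its labels are distinct with probability $1-O(\ell^2/s)$. It then gives a sequence of acceptable substitutions that fits the training set. By symmetry, this sequence w.h.p. avoids $X_n$, so it also exists when $y=\sum_ja_j$.

It remains to show that the algorithm succeeds almost surely when such a sequence exists. Consider its chain on trees of error 1, with improvements suppressed. Let $\pi(T)$ be the probability that $|T|$ independent uniform variables form the multiset $T$. If $X_j$ occurs $m_j$ times among the $m$ leaves of $T$, then

$$\pi(T)\cdot\frac1n=\pi(T+X_j)\cdot\frac{m_j+1}{m+1}.$$

So INS and DEL are in detailed balance. Applying this identity twice shows that SUB is too. The trees of each size have total weight at most 1, so the edges between sizes $m$ and $m+1$ have total conductance at most 1. The chain is therefore recurrent. At each return to the tree of time $\tau$, the algorithm follows the sequence with the same positive probability, so it eventually succeeds. Letting $\mu'\to\mu_0$ gives the lower bound.

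*Upper bound.* We may assume $\mu_0<\infty$, so $\lambda=O(s^{-2})$. Start with $V=\{v_0\}$. For each $v\in V$ in turn, reveal the fresh vectors within distance 1 of $a+\{v\}$, where $a$ is a leaf or $0$. For each vector $a+\{v\}+\{v'\}$ found, add $v'$ to $V$.

By Lemma 1(a), the number found per row is dominated by a binomial variable with $n$ trials and mean $\mu_0+o(1)$. So for every $\gamma>0$ there is a constant $M$ such that the exploration ends after at most $M$ finds with probability at least $1-\rho(\mu_0)-\gamma-o(1)$. During the first $M$ finds, each of the following has probability $\tilde O(1/s)$:

- A vector is found at a centre $a+\{v\}$, or with $a$ in the family of $0$.
- Two variables are found from the same leaf.
- The row $v'$ lies in $V$ already, or in a difference of weight at most 2 within $A$, or in a difference $a+a'$ of weight at most 4.
- Another fresh vector lies within distance 1 of $z+\{v\}$, for a found vector $z$ and some $v\in V$.

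Indeed, the second event has probability $O(m(s\lambda)^2)$, and each of the others requires a fresh vector among $\tilde O(s)$ points.

Suppose the exploration ends and none of these events occurs. We claim that, apart from replacing a vector by an equal one, the algorithm can only exchange a leaf $a$ with the vector $z=a+\{v\}+\{v'\}$ found from it. Such exchanges keep the error at a single row of $V$.

At any such residual, all acceptable fresh variables have been revealed. Used and found vectors are too heavy to be inserted or deleted. No difference of weight 1 or 2 within $A$ meets $V$, by Lemma 5(c) and the third event. Vectors found from different leaves are far apart. Finally, suppose $z$ is within distance 2 of some $a'\in A\setminus\{a\}$. Since $v'\notin a+a'$, we get $|a+a'+\{v\}|\le1$. Then $a+a'$ has weight at most 2 and meets $V$, a contradiction.

This proves the claim, so the error stays at 1 forever. Letting $\gamma\to0$ completes the proof. □

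Since $\log\kappa=-2.704\ldots$, Theorems 2 and 3 give the following.

**Corollary 2.** *W.h.p. the (1+1) GP fits the training set if $s\le\log n+2\log\log n-\omega(1)$, and never fits it if $s\ge\log n+2\log\log n-2.7$. W.h.p. the (1+1) GP\* fits it if $s\le\log n+\log\log n-\omega(1)$, and never fits it if $s\ge\log n+\log\log n+\omega(1)$.*

## 5 Conclusions

We have located, to within a constant number of examples, the largest random training sets of parity that the (1+1) GP and the (1+1) GP\* can fit. Beyond these sizes, additional time does not help. Between the two thresholds, neutral mutations decide the outcome. For $s=\lfloor\log n+1.5\log\log n\rfloor$, for instance, w.h.p. the (1+1) GP succeeds in nearly linear time while the (1+1) GP\* never succeeds. The results are asymptotic, and we have not tried to make the error terms small for practical $n$.

Two questions about the (1+1) GP remain open. For constant $\mu>1$, our bounds $\rho(\mu)^2$ and $\rho(\mu)$ do not coincide, and an exact limit must account for the way substitutions alter the graph on the examples. Also, the time bound is proved only up to $\log n+(2-\varepsilon)\log\log n$; closer to the threshold we prove only eventual success. It would also be interesting to determine how the thresholds change when the algorithms start from large trees.
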